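# Minimum Cost Input-Output and Control Configuration Co-Design for Reducible Structural Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses the minimum cost selection of inputs, outputs and feedback links that leaves a linear time-invariant plant without structurally fixed modes. The problem is NP-hard, and is known to be polynomially solvable when the dynamic matrix is irreducible. We treat arbitrary plants, in terms of the number $\iota$ of coordinate subspaces that the zero pattern of the dynamic matrix leaves invariant. For integer costs, a randomized algorithm finds an optimal design in time polynomial in $\iota$, the dimensions of the plant, and the largest finite cost. For arbitrary rational costs, it yields a factor $1+\varepsilon$ in time polynomial in $\iota$, $1/\varepsilon$ and the input length. If the dynamic matrix is structurally nonsingular, the algorithm can be made deterministic and exact for arbitrary costs. The number $\iota$ is polynomially bounded when the strongly connected components of the plant are logarithmically many, or form a partial order of bounded width, such as a cascade of any length. Conversely, the problem is NP-hard on every hereditary class of orders of unbounded width.

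## I. INTRODUCTION

Many large plants are assembled from subsystems that influence one another in one direction only. Irrigation canals, production lines and vehicle platoons are familiar examples. Before a decentralized controller can be tuned for such a plant, one must decide which actuators to install, which sensors to install, and which sensors report to which actuators. These decisions are coupled, since a device is paid for once but may serve many links, and a single link may close a loop around many subsystems.

Pequito, Kar and Pappas [1] formulated the three decisions as one *co-design* problem, in which the closed loop must have no structurally fixed modes. They proved that it is NP-hard, and solved it in cubic time for irreducible dynamics, that is, when the state digraph is a single strongly connected component (SCC). This assumption excludes all one-way couplings between subsystems. Our aim is to determine how far it can be relaxed.

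### Related Work

The closest later work is by Moothedath, Chaporkar and Belur [2]. They consider *control configuration* (CC) selection, in which only the links have costs, and assume that the SCCs form a directed path. They obtain an optimal solution when the plant is *structurally cyclic*, meaning that its dynamic matrix is structurally nonsingular, and a factor $2$ otherwise. They also reduce set cover to the general CC problem.

Other results restrict the devices or the costs. When all links are available and free, a logarithmic approximation is given in [3]. For structurally cyclic plants with dedicated inputs and outputs, CC selection is polynomially solvable under uniform costs [4] and on hierarchical networks [5]. The sparsest design with unconstrained input and output matrices is found in [6]. These classes are incomparable with ours, which restrict neither the input and output matrices nor the available links. To our knowledge, no exact polynomial algorithm was known for the co-design problem on general cascades, even with small integer costs and randomization.

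We use several established techniques. Optimizing over cycle covers by evaluating a symbolic determinant at a random point goes back to [7], [8]. Isolating strongly connected objects by subtracting the decomposable ones is the classical way to count strong digraphs [9]. Dynamic programming over ear decompositions is used in [10]. Our Lemma 1 is in the spirit of Mader's theorem that minimally connected digraphs have no alternating cycle [11]. The new ingredients are a decomposition of optimal designs that accounts for shared devices, and a way to carry out the subtraction over the invariant sets of the plant alone. ∘

The contributions are the following.

(i) For every plant, we solve the co-design problem in randomized time polynomial in $\iota$, exactly for polynomially bounded integer costs and within $1+\varepsilon$ for arbitrary rational costs. For cascades, this replaces the factor $2$ of [2] and also admits input and output costs.

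(ii) For structurally cyclic plants, the algorithm is deterministic and exact for arbitrary costs. This extends the exact result of [2] from paths to all orders of bounded width, and from CC selection to co-design.

(iii) Under the assumptions of the exact results in (i) or (ii), we show that bounded width separates the tractable hereditary classes of SCC orders from the NP-hard ones.

Section II states the problem and Section III fixes terminology. Section IV contains the results, whose proofs are given in the Appendix. Section V presents an example, and Section VI concludes.

## II. PROBLEM STATEMENT

Consider the plant
$$\dot x=Ax+Bu,\qquad y=Cx,$$
with $n$ states, $p$ candidate inputs and $m$ candidate outputs, and let $N=n+p+m$. Only the zero patterns $\bar A,\bar B,\bar C$ are known. An information pattern $\bar K$ specifies which entries of a feedback gain $K$ may be nonzero. The system has no *structurally fixed modes* (SFMs) if, for some realization $(A,B,C)$ of the patterns, no number is an eigenvalue of $A+BKC$ for every $K$ allowed by $\bar K$.

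We refer to inputs and outputs collectively as *ports*. Every port has a finite nonnegative cost. Every pair $(y,u)$ of an output and an input has a nonnegative, possibly infinite, cost, and it is called a *link* if that cost is finite. All costs are denoted by $c(\cdot)$.

A *design* $\Delta$ is a set of ports and links that contains both ends of each of its links. Its cost $c(\Delta)$ is the sum of the costs of its members. It is *feasible* if the plant with the selected ports has no SFMs under the information pattern formed by the selected links. The problem of [1] is the following.

$\mathcal P_1$: *Find a feasible design of minimum cost, or report that there is none.* ⋄

## III. PRELIMINARIES AND TERMINOLOGY

### Graph Theory and Structural Systems

The state digraph $\mathcal D(\bar A)$ has vertex set $\mathcal X=\{x_1,\dots,x_n\}$ and an edge $(x_i,x_j)$ whenever $\bar A_{ji}\ne0$. The *open-loop edges* are these edges, the edges $(u_i,x_j)$ with $\bar B_{ji}\neq0$, and the edges $(x_i,y_j)$ with $\bar C_{ji}\ne0$. The closed-loop digraph $\mathcal D(\Delta)$ consists of all states, the ports of $\Delta$, the open-loop edges among these vertices, and the links of $\Delta$.

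Cycles are directed and simple, and self-loops are cycles. An input is entered only by links, and an output is left only by links. Hence a closed walk of positive length through a port contains a link, and it also contains a state.

**Theorem 1** ([12]). *A design $\Delta$ is feasible if and only if, in $\mathcal D(\Delta)$,*

*a) every state lies on a closed walk that contains a link, and*

*b) some family of vertex-disjoint cycles contains all the states.* ⋄

The plant is structurally cyclic exactly when b) holds already in $\mathcal D(\bar A)$.

### Ideals of the Plant

An *ideal* is a set of states that no edge of $\mathcal D(\bar A)$ enters. A *filter* is the complement of an ideal. Both families are closed under union and intersection. We write $\iota$ for the number of ideals. Filters correspond to the coordinate subspaces that are invariant under every realization of $\bar A$. The ideals can be listed in time polynomial in $\iota$ and $n$, by adding one SCC at a time.

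Order the $q$ SCCs of $\mathcal D(\bar A)$ by reachability. The *width* $w$ of this order is the largest size of an antichain. By Dilworth's theorem [13], the SCCs can be partitioned into $w$ chains. An ideal meets each chain in an initial segment, so the arithmetic-geometric mean inequality gives
$$\iota\le (1+q/w)^w\le 2^q. \tag{1}$$
An irreducible plant has $\iota=2$, and a cascade ($w=1$) has $\iota=q+1$.

### Computational Tools

We use three published facts.

- Over any commutative ring, a determinant can be computed with polynomially many ring operations and no divisions [14].
- A nonzero polynomial of degree $d$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $d/|\mathbb F|$ [15].
- Under the exponential time hypothesis (ETH), set cover with $w$ elements and polynomially many sets cannot be solved in deterministic time $2^{o(w)}$ [16].

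## IV. MAIN RESULTS

We first record that a large antichain makes $\mathcal P_1$ hard, whatever the rest of the plant looks like. We then present Algorithm 1, establish its correctness (Theorem 3), and bound its complexity (Theorem 4). The hardness statement is a variant of the set cover reduction of [2].

**Theorem 2.** *Let an acyclic digraph $\Gamma$ with an antichain of size $w$ be given. Every set cover instance with $w$ elements reduces in polynomial time to an instance of $\mathcal P_1$ with the same optimal value, in which $\mathcal D(\bar A)$ is $\Gamma$ with a self-loop at each vertex and all finite costs are $0$ or $1$. Under ETH, no deterministic algorithm solves all such instances in time $\iota^{o(1)}N^{O(1)}$.* ⋄

The obstacle to an exact algorithm is that conditions a) and b) share both links and ports. The next lemma limits this sharing.

**Lemma 1.** *Let $\Delta$ be an inclusion-minimal feasible design, and let $\mathcal C^*$ be a family of cycles as in b). Call the links of $\Delta$ outside $\mathcal C^*$* extra, *and obtain $\mathcal H$ from $\mathcal D(\Delta)$ by adding the reverse of every extra link. Then, for every extra link $e=(y,u)$, there is no path from $y$ to $u$ in $\mathcal H-e$.* ⋄

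Thus every extra link is the only link crossing some cut. We will use these cuts to divide a design into a core without extra links and smaller designs, each attached to the core by one link. The following definitions describe the resulting subproblems and how their solutions are assembled.

**Requests.** For a port $v$, let $V(v)$ be the ideal of states that reach $v$ along open-loop edges, and let $W(v)$ be the filter of states that $v$ reaches along open-loop edges. So $V(v)=\emptyset$ for an input and $W(v)=\emptyset$ for an output.

A *frame* is a pair $\Phi=(P,Q)$ of an ideal and a filter, which may overlap. Its *region* is $X(\Phi)=\mathcal X\setminus(P\cup Q)$. A port $v$ *respects* $\Phi$ if $W(v)\cap P=V(v)\cap Q=\emptyset$. Equivalently, no open-loop edge goes from $v$ to $P$ or from $Q$ to $v$. A *$\Phi$-cover* is a family of disjoint cycles whose set of states is $X(\Phi)$ and whose ports respect $\Phi$.

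A *request* $(\Phi,v,V,W)$ consists of a frame, a port, an ideal and a filter. A design $\Delta$ containing $v$ *meets* the request if, in $\mathcal D(\Delta)$:

- there is a $\Phi$-cover;
- every state of $X(\Phi)$ lies on a closed walk that contains a link;
- every state of $V$ reaches $v$, and $v$ reaches every state of $W$.

The algorithm maintains a table $T$ of costs, indexed by the at most $\iota^4N$ requests.

**Splits.** Fix $\Phi=(P,Q)$, with region $X$, and a port $v$. A *split* is a pair of disjoint sets $X^-,X^+\subseteq X$ such that $P\cup X^-$ is an ideal and $Q\cup X^+$ is a filter. Its *core frame* is $\Phi^0=(P\cup X^-,Q\cup X^+)$, whose region we denote by $Z$.

A *front piece* is a set $L\subseteq X^-$ joined to $X^-\setminus L$ by no edge in either direction. A *back piece* is defined in the same way in $X^+$. Pieces may be empty. To front and back pieces we assign, respectively,
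$$\Phi_L^-=\big(P\cup(X^-\setminus L),\;Q\cup(X\setminus L)\big),\qquad \Phi_L^+=\big(P\cup(X\setminus L),\;Q\cup(X^+\setminus L)\big).$$
These are frames with region $L$. Indeed, for a front piece, the predecessors of $X^-\setminus L$ lie in $P\cup(X^-\setminus L)$, and no edge goes from $X\setminus L$ to $P\cup L$. The other case is symmetric. There are at most $\iota^2$ splits. Each has at most $\iota$ pieces of either kind, because $P\cup L$ is an ideal for a front piece and $Q\cup L$ is a filter for a back piece.

**Modules.** Fix also a split and a table $T$. A *type* is a tuple $\theta=(V,W,\Lambda,\gamma)$ of an ideal, a filter, a *label* and a cost. A label is the union of a front piece and a back piece, possibly together with an additional symbol $*$. Types with disjoint labels are multiplied by
$$\theta\theta'=(V\cup V',\,W\cup W',\,\Lambda\cup\Lambda',\,\gamma+\gamma').$$
We assign types to the following ingredients. Branches of infinite cost are omitted.

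| Ingredient | Type |
|---|---|
| a port $v'$ | $(V(v'),W(v'),\emptyset,c(v'))$ |
| a link $e$ | $(\emptyset,\emptyset,\emptyset,c(e))$ |
| the *mark* | $(\emptyset,\emptyset,\{*\},0)$ |
| a *branch at an output* $y$, given by a link $e=(y,u)$, a front piece $L$ and a filter $W$ | $(\emptyset,W,L,\;c(e)+T(\Phi_L^-,u,\emptyset,W))$ |
| a *branch at an input* $u$, given by a link $e=(y,u)$, a back piece $L$ and an ideal $V$ | $(V,\emptyset,L,\;c(e)+T(\Phi_L^+,y,V,\emptyset))$ |

A *carrier* is either a single port, or a link together with its two ends, provided that both ends respect $\Phi^0$. A *module* consists of a carrier, a set of branches at its ports with pairwise disjoint labels, and optionally the mark, which is allowed only if $v$ belongs to the carrier. We speak of *port modules* and *link modules* according to the carrier. The type of a module is the product of the types of its ingredients.

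For each carrier and each triple $(V,W,\Lambda)$ we keep only one cheapest module. These are found by scanning the branches one at a time, storing the cheapest choice for each triple.

**Configurations.** A *configuration on* $Z'\subseteq Z$ is a pair $(\mathcal C,O)$ such that:

- $\mathcal C$ is a family of disjoint cycles, formed by open-loop edges and links, whose set of states is $Z'$ and whose ports respect $\Phi^0$;
- $O$ is a set of modules with pairwise disjoint labels, consisting of exactly one link module for each link of $\mathcal C$ and any number of port modules.

Its type $(V(O),W(O),\Lambda(O),\gamma(O))$ is the product of the types of its modules, and we use the same notation for a single module. Write $o\to o'$ if $W(o)\cap V(o')\neq\emptyset$. The configuration is *strong* if this digraph on $O$ is strongly connected.

---

**Algorithm 1:** Optimal cost of $\mathcal P_1$

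**Input:** The patterns $(\bar A,\bar B,\bar C)$ and the costs.

**1.** Set $T_0=\infty$ on all requests.

**2.** For $d=1,\dots,p+m$, form the modules from $T_{d-1}$. For each request, let $T_d(\Phi,v,V,W)$ be the least $\gamma(O)$ over all splits and all strong configurations $(\mathcal C,O)$ on $Z$ such that
$$\Lambda(O)=X^-\cup X^+\cup\{*\},\qquad V(O)\supseteq V\cup Z,\qquad W(O)\supseteq W\cup Z. \tag{2}$$

**3.** Set $\mathrm{opt}(\emptyset)=0$. For the nonempty ideals $P'$, in order of size, set
$$\mathrm{opt}(P')=\min_{P,\,v}\ \Big[\mathrm{opt}(P)+T_{p+m}\big((P,\mathcal X\setminus P'),v,\emptyset,\emptyset\big)\Big],$$
where $P\subsetneq P'$ is an ideal and $v$ is a port.

**Output:** $\mathrm{opt}(\mathcal X)$. A minimum over the empty set is $\infty$.

---

**Theorem 3.** *For every plant and all nonnegative costs, Algorithm 1 returns the optimal cost of $\mathcal P_1$, or $\infty$ if no design is feasible.* ⋄

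Step 2 minimizes over exponentially many configurations. Our main result shows that it can nevertheless be carried out efficiently.

**Theorem 4.** *Let $\bar A,\bar B,\bar C$ and the set of links be arbitrary.*

*(i) If all finite costs are integers of size at most $c_{\max}$, a randomized algorithm solves $\mathcal P_1$ with probability at least $1-2^{-N}$, in time polynomial in $\iota$, $N$ and $c_{\max}$.*

*(ii) For rational costs and any $\varepsilon>0$, a randomized algorithm finds a feasible design within a factor $1+\varepsilon$ of the optimum, whenever a feasible design exists. It has the same success probability, and its time is polynomial in $\iota$, $1/\varepsilon$ and the input length.*

*(iii) If the plant is structurally cyclic, a deterministic algorithm solves $\mathcal P_1$ for arbitrary nonnegative costs, with a number of operations polynomial in $\iota$ and $N$. Costs are only added and compared.* ⋄

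By (1), the dependence on $\iota$ is polynomial in $N$ whenever $w$ is bounded or $q=O(\log N)$. It is always at most $2^{O(q)}$. By Theorem 2, the bound in (iii) cannot be improved to $\iota^{o(1)}N^{O(1)}$ under ETH.

A class of finite partial orders is *hereditary* if it is closed under taking induced suborders.

**Corollary 1.** *Restrict $\mathcal P_1$ to plants whose SCC order belongs to a given hereditary class. If the class has bounded width, the problem is solvable in randomized polynomial time for polynomially bounded integer costs, and in deterministic polynomial time for structurally cyclic plants with rational costs. Otherwise it is NP-hard, even for structurally cyclic plants with all finite costs in $\{0,1\}$.* ⋄

When $q$ itself is fixed, an elementary enumeration avoids both randomization and the restriction on costs.

**Proposition 1.** *For arbitrary nonnegative costs, $\mathcal P_1$ can be solved deterministically with $O\big((pm+1)^{2q-1}N^3\big)$ operations.* ⋄

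**Remark 1.** As in [1], the algorithms apply to the two selection problems separately. CC selection is the case of free ports. Minimum cost input selection for structural controllability is the case $\bar C=I_n$ with all outputs and links free, since the fixed modes under full state feedback are the uncontrollable modes. Output selection is dual. ⋄

## V. AN ILLUSTRATIVE EXAMPLE

Let $\mathcal D(\bar A)$ have the edges $x_1\leftrightarrow x_2$, $x_1\leftrightarrow x_3$ and $x_1\to x_4$, and a self-loop at $x_4$. This is a cascade with $\iota=3$ that is not structurally cyclic. For $i=1,2,3$, the input $u_i$ actuates $x_{i+1}$ and costs $10$, and the output $y_i$ measures $x_{i+1}$ and costs $1$. The links $(y_1,u_1)$ and $(y_3,u_3)$ cost $1$, the links $(y_2,u_2)$ and $(y_3,u_2)$ cost $2$, and there are no others.

The cheapest design for a) alone uses $(y_3,u_2)$ and costs $13$. The cheapest design for b) alone uses $(y_1,u_1)$ and costs $12$. Their union costs $25$.

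Algorithm 1 instead finds the value $16$. Take $\Phi=(\emptyset,\emptyset)$, $v=u_2$ and $X^-=X^+=\emptyset$. The first round gives $T_1(\Phi^+_\emptyset,y_3,\mathcal X,\emptyset)=1$, so the link $(y_3,u_2)$ defines a branch at $u_2$ of cost $3$. The module with carrier $(y_2,u_2)$, this branch and the mark has type $(\mathcal X,\mathcal X,\{*\},16)$. With the cycles $(x_1,x_2)$, $(u_2,x_3,y_2)$ and $(x_4)$, it forms a strong configuration satisfying (2).

The resulting design pays for $u_2$ once and uses it for two links. It is optimal, because no single link is feasible and two inputs already cost $20$.

## VI. CONCLUSIONS AND FURTHER RESEARCH

We have shown that irreducibility can be replaced by a polynomial bound on the number of ideals of the plant. The resulting algorithm is deterministic and exact for structurally cyclic plants. For other plants it is randomized, exact for polynomially bounded integer costs, and arbitrarily accurate for rational costs.

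We have not obtained a deterministic exact polynomial algorithm for all plants of bounded width with costs written in binary, and this remains open even for cascades. The degrees of our polynomial bounds are also large, and reducing them would be necessary for use on large plants.

## APPENDIX

### Proof of Theorem 2

Identify the elements with the vertices of the antichain. For each set, create an input and an output that actuate and measure exactly its elements, and join them by a link of cost $1$. Give every other state a private input and a private output, joined by a link of cost $0$. All ports are free, and there are no other links. The self-loops ensure b).

The links of a set cover, together with the free links, ensure a). Conversely, suppose that no selected link corresponds to a set containing the element $x$. A walk leaving $x$ then either stops at an output with no selected link, or stays among the strict descendants of $x$ and their private ports, because no such descendant is in the antichain. So a) fails at $x$. The optimal values therefore agree.

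If $\Gamma$ consists of $w$ isolated vertices, then $\iota=2^w$, and the last claim follows from [16]. ∎

### Proof of Lemma 1

Write $\mathcal D=\mathcal D(\Delta)$, and write $f=(y_f,u_f)$ for any link $f$. A path violating the lemma, closed by the reverse of $e$, is a cycle $\Omega$ of $\mathcal H$ of length at least three. Let $R\neq\emptyset$ be the set of extra links whose reverses lie on $\Omega$. Since $\Omega$ is simple, it contains no link of $R$ in its original direction. Let $\kappa(f)$ be the set of edges that lie on cycles of $\mathcal D-f$, and choose $f\in R$ with $|\kappa(f)|$ largest.

Deleting $f$ preserves b). By minimality, a) then fails at some state $x$, so the SCC of $x$ in $\mathcal D-f$ contains no port. Since a) holds in $\mathcal D$, some closed walk passes through $x$ and $f$. Hence $\mathcal D-f$ contains a path $\Pi_1$ from $u_f$ to $x$ and a path $\Pi_2$ from $x$ to $y_f$.

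Let $Y$ be the set of vertices reachable from $x$ in $\mathcal D-f$. Then $y_f\in Y$. Also $u_f\notin Y$, since otherwise $u_f$ would be in the SCC of $x$ in $\mathcal D-f$. Thus $f$ is the only edge of $\mathcal D$ that leaves $Y$.

The cycle $\Omega$ enters $Y$ along the reverse of $f$, so it must also leave $Y$. It does not use $f$, so it leaves along the reverse of some $g\in R$, where $y_g\notin Y$ and $u_g\in Y$. Every cycle of $\mathcal D$ through $g$ must leave $Y$, and so contains $f$. Therefore $\kappa(f)\subseteq\kappa(g)$.

The path $\Pi_2$ avoids $g$ because it stays in $Y$. The path $\Pi_1$ avoids $g$ as well, since otherwise the port $u_g\in Y$ would reach $x$ in $\mathcal D-f$. Hence $f\in\kappa(g)\setminus\kappa(f)$, contradicting the choice of $f$. ∎

### Proof of Theorem 3

We first show that every finite value computed by the algorithm is at least the cost of a suitable design. We then show that the algorithm accounts for an optimal design.

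**Lemma 2.** *Let $\Phi'=(P',Q')$ and $\Phi''=(P'',Q'')$ satisfy $X(\Phi')\subseteq P''$ and $X(\Phi'')\subseteq Q'$. Then every $\Phi'$-cover is vertex-disjoint from every $\Phi''$-cover.*

*Proof.* The regions are disjoint. An input of the first cover has an edge into $X(\Phi')\subseteq P''$, so it does not respect $\Phi''$. An output of the second cover has an edge from $X(\Phi'')\subseteq Q'$, so it does not respect $\Phi'$. □

**Lemma 3.** *If $T_d$ is finite on a request, then some design of at most that cost meets the request.*

*Proof.* We use induction on $d$, the case $d=0$ being vacuous. Take a split and a configuration $(\mathcal C,O)$ attaining the value. For every branch occurring in $O$, take a design given by the induction hypothesis for its request. Let $\Delta$ be the union of these designs, the links of the branches, and the carriers. Then $\Delta$ is a design with $c(\Delta)\le\gamma(O)$. It contains $v$, because some module is marked.

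By (2), the set $Z$ and the nonempty branch labels partition $X(\Phi)$. Among the corresponding frames, Lemma 2 applies when $\Phi'$ belongs to a front piece and $\Phi''$ is any other frame. It also applies when $\Phi''$ belongs to a back piece and $\Phi'$ is any other frame. This includes all pairs. So $\mathcal C$ and the covers of the branches are pairwise disjoint. Their ports respect $\Phi$, and their union is a $\Phi$-cover.

The two ports of a link module reach each other along $\mathcal C$. Hence, for every module $o$, each state of $V(o)$ reaches the ports of its carrier, and these ports reach each state of $W(o)$. For states contributed by a branch, the path uses the design of the branch and its link. Since $O$ is strong, all ports of all carriers lie in the SCC of $v$.

It follows that $V(O)$ reaches $v$ and that $v$ reaches $W(O)$. By (2), this gives the required paths for $V$ and $W$, and places every state of $Z$ on a closed walk through $v$. The remaining states of $X(\Phi)$ lie on suitable closed walks by induction. □

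A finite value in Step 3 comes from a chain of ideals $\emptyset=P_0\subsetneq\dots\subsetneq P_k=\mathcal X$. Take the designs given by Lemma 3 for the frames $(P_{j-1},\mathcal X\setminus P_j)$. Their union satisfies a), and it satisfies b) by Lemma 2. Thus $\mathrm{opt}(\mathcal X)$ is at least the optimal cost, and is infinite if no design is feasible.

For the reverse inequality, let $\Delta^*$ be an inclusion-minimal optimal design, and let $\mathcal C^*$ and $\mathcal H$ be as in Lemma 1. By minimality, every link and every port of $\Delta^*$ lies on a cycle. Together with a), this shows that every SCC of $\mathcal D(\Delta^*)$ contains both states and ports. Fix such an SCC $\mathcal S$. Until the end of Lemma 5, all paths and edges are taken in the induced digraph $\mathcal H[\mathcal S]$.

For an extra link $e=(y,u)$ in $\mathcal S$, define two sets.

- The *front block* $\mathrm{In}(e)$ consists of the vertices that reach $u$ without using $e$. Its *root* is $u$.
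- The *back block* $\mathrm{Out}(e)$ consists of the vertices that $y$ reaches without using $e$. Its *root* is $y$.

These sets are disjoint by Lemma 1, and they have the following properties.

(B1) The only edge entering $\mathrm{In}(e)$ is $e$, and the only edge leaving $\mathrm{Out}(e)$ is $e$.

(B2) Every other extra link, and every cycle of $\mathcal C^*$, lies entirely inside or entirely outside each of the two blocks.

(B3) Each of the two blocks induces a strongly connected subgraph of $\mathcal H$.

Property (B1) follows from the definitions. It implies (B2), since an extra link forms a cycle with its reverse. For (B3), every vertex of $\mathrm{In}(e)$ reaches $u$ within $\mathrm{In}(e)$. A simple path from $u$ to that vertex also stays within $\mathrm{In}(e)$, since it could re-enter only at $u$. The argument for $\mathrm{Out}(e)$ is symmetric.

We also regard $\mathcal S$ itself as a block, with any of its ports as root. For a block $\mathcal B$, let $c(\mathcal B)$ be the total cost of the ports and links of $\Delta^*$ inside $\mathcal B$.

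**Lemma 4.** *Let $\mathcal B$ be a block with root $v$. There are disjoint front or back blocks $\mathcal B_1,\dots,\mathcal B_k\subseteq\mathcal B\setminus\{v\}$, defined by extra links $e_1,\dots,e_k$, such that the* core *$\mathcal K=\mathcal B\setminus\bigcup_i\mathcal B_i$ contains one end of each $e_i$ and does not contain both ends of any extra link.*

*Proof.* We first show that, for every extra link $f$ inside $\mathcal B$, one of its two blocks is contained in $\mathcal B\setminus\{v\}$. If $\mathcal B=\mathcal S$, this holds because the two blocks are disjoint.

Suppose that $\mathcal B$ is a front block, so that paths enter it only at $v$. If $v\notin\mathrm{In}(f)$, then $\mathrm{In}(f)\subseteq\mathcal B\setminus\{v\}$. If $v\in\mathrm{In}(f)$, then $\mathrm{In}(f)$ also contains $\mathcal S\setminus\mathcal B$, because every vertex there reaches $v$ by a path that meets $\mathcal B$ only at $v$. In that case $\mathrm{Out}(f)\subseteq\mathcal B\setminus\{v\}$. Back blocks are symmetric.

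Now consider the families that have all the stated properties except possibly the last. The empty family is one of them. Choose one whose union is largest, and suppose that an extra link $f$ has both ends in its core. Let $\mathcal B'\subseteq\mathcal B\setminus\{v\}$ be a block of $f$.

By (B1) and (B3), each $\mathcal B_i$ is contained in $\mathcal B'$ or disjoint from it. In the second case, both ends of $e_i$ lie outside $\mathcal B'$, by (B2). So $\mathcal B'$ and the members disjoint from it form an admissible family. Its union is larger, since it also contains an end of $f$. This is a contradiction. □

We call $\mathcal B_1,\dots,\mathcal B_k$ the *children* of $\mathcal B$. A frame *fits* $\mathcal B$ if its region is $\mathcal B\cap\mathcal X$ and all ports of $\mathcal B$ respect it. The *state ends* of an open-loop edge are those of its ends that are states; there is always at least one.

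**Lemma 5.** *Let $\mathcal B$ be a block with root $v$ and at most $d$ ports, and let $\Phi$ fit $\mathcal B$. There are an ideal $V_{\mathcal B}$ and a filter $W_{\mathcal B}$ with $T_d(\Phi,v,V_{\mathcal B},W_{\mathcal B})\le c(\mathcal B)$ such that:*

- *if $\mathcal B$ is a front block, $W_{\mathcal B}$ contains the state ends of every open-loop edge leaving $\mathcal B$;*
- *if $\mathcal B$ is a back block, $V_{\mathcal B}$ contains the state ends of every open-loop edge entering $\mathcal B$.*

*Proof.* We use induction on $d$. Every block contains a port, so the case $d=0$ is vacuous. Write $\Phi=(P,Q)$ and apply Lemma 4. Each child omits $v$, and so has at most $d-1$ ports.

*The split.* Let $L_i=\mathcal B_i\cap\mathcal X$. Let $X^-$ and $X^+$ be the unions of the $L_i$ over the front and the back children, respectively. For a front child, no edge of $\mathcal D(\bar A)$ enters $L_i$ from the filter $Q$, and by (B1) none enters it from $X(\Phi)\setminus L_i$. The symmetric statement holds for back children. Hence $(X^-,X^+)$ is a split, each $L_i$ is a piece, and $Z=\mathcal K\cap\mathcal X$.

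The ports of $\mathcal B$ respect $\Phi$, and no open-loop edge enters a front child or leaves a back child. It follows that the ports of $\mathcal K$ respect $\Phi^0$, that $\Phi^-_{L_i}$ fits each front child $\mathcal B_i$, and that $\Phi^+_{L_i}$ fits each back child.

*The configuration.* By (2), shrinking $V$ or $W$ in a request does not increase its table entry. So, by induction, each child defines a branch at the end of $e_i$ in $\mathcal K$. This branch has label $L_i$, cost at most $c(e_i)+c(\mathcal B_i)$, and filter $W_{\mathcal B_i}$ or ideal $V_{\mathcal B_i}$, according to the kind of child.

Let $\mathcal C$ consist of the cycles of $\mathcal C^*$ in $\mathcal K$. By (B2), its set of states is $Z$. Take as carriers the links of $\mathcal C$ with their ends, and the remaining ports of $\mathcal K$. Attach the branches just defined, and mark the module containing $v$. This gives a set $O$ of modules with distinct carriers such that $\Lambda(O)=X^-\cup X^+\cup\{*\}$ and $\gamma(O)\le c(\mathcal B)$.

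*Strong connectivity.* The *cell* of a module consists of the ports of its carrier and the children attached to them. The cells partition $\mathcal B\setminus Z$. By Lemma 4 and (B2), every link inside $\mathcal B$ lies within one cell.

An open-loop edge that leaves the cell of $o$ starts either at an input of the carrier or in a front child. In both cases its state ends belong to $W(o)$; in the second case this is the induction hypothesis. Symmetrically, the state ends of an open-loop edge that enters the cell of $o$ belong to $V(o)$.

Consider a path in $\mathcal H[\mathcal B]$ from the cell of $o$ to the cell of $o'\neq o$ whose interior vertices are all in $Z$. If it is a single edge, a state end of that edge lies in $W(o)\cap V(o')$. Otherwise all its interior vertices lie in the filter $W(o)$, and the last one lies in $V(o')$. In both cases $o\to o'$. Since $\mathcal H[\mathcal B]$ is strongly connected, so is the digraph on $O$.

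Likewise, every state of $Z$ is reached from some cell, and reaches some cell, through states of $Z$. Hence $Z\subseteq V(O)\cap W(O)$.

*Conclusion.* Set $V_{\mathcal B}=V(O)$ and $W_{\mathcal B}=W(O)$. Replace each module by the retained module with the same carrier and the same triple $(V,W,\Lambda)$. This does not increase the cost, and gives a strong configuration satisfying (2). The bound on $T_d$ follows.

Finally, an open-loop edge leaving $\mathcal B$ either leaves a cell or starts in $Z$. In both cases its state ends lie in the filter $W(O)$. Entering edges are symmetric. □

Let $\mathcal S_1,\dots,\mathcal S_k$ be the SCCs of $\mathcal D(\Delta^*)$ in topological order, and let $P_j$ be the set of states in the first $j$ of them. Each $P_j$ is an ideal, and the frame $(P_{j-1},\mathcal X\setminus P_j)$ fits $\mathcal S_j$. Lemma 5 therefore gives
$$\mathrm{opt}(\mathcal X)\le\sum_j c(\mathcal S_j)=c(\Delta^*).$$
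This completes the proof. ∎

### Proof of Theorem 4

The numbers of requests, splits, branches and retained modules are polynomial in $\iota$ and $N$. It remains to perform the minimization in Step 2 for a fixed frame, port and split, and to recover a design.

*Part (i).* Let $\nu$ be the total number of ports and links. Replace each finite cost $c$ by $(\nu+1)c+1$. An optimal design for the new costs is optimal for the old ones, and every module now has a positive integer cost.

Let $\bar\gamma$ be the sum of the new finite costs. Values above $\bar\gamma$ cannot contribute to the optimum, and we treat them as infinite. At most $2\iota^4(\bar\gamma+1)$ types remain. Let $\mathbf 1=(\emptyset,\emptyset,\emptyset,0)$ be the neutral type.

Introduce a variable $z_a$ for each open-loop edge $a$ and a variable $z_o$ for each module $o$. The *monomial* of a configuration is the product of the variables of its modules and of the open-loop edges of its cycles. Distinct configurations have distinct monomials. Over a field $\mathbb F$ of characteristic two, define the following sums of monomials of configurations on $Z'$ of type $\theta$:

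- $\mathsf F(Z',\theta)$ runs over all of them;
- $\mathsf R_G(Z',\theta)$, for a filter $G$, runs over those in which every module is reachable under $\to$, in zero or more steps, from a module $o$ with $V(o)\cap G\neq\emptyset$;
- $\mathsf S(Z',\theta)$ runs over the strong ones.

Step 2 only needs to know which polynomials $\mathsf S(Z,\theta)$ are nonzero, for types satisfying (2). We will use the sets $Z'=Z\cap(I\setminus I')$, where $I$ and $I'$ are ideals. There are at most $\iota^2$ of them. They include $Z$, and they are closed under intersecting with an ideal and under removing an ideal.

*Computing $\mathsf F$.* Form the commutative algebra that has the types as a basis. The product of two types is declared to be zero if their labels meet or their total cost exceeds $\bar\gamma$. Let $M_{Z'}$ be the matrix indexed by $Z'$ and the ports that respect $\Phi^0$, with the following entries:

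- $z_a\mathbf 1$ at each open-loop edge $a$;
- $\sum_o z_o\theta(o)$ at each link, summed over the modules carried by that link;
- $\mathbf 1$ at the diagonal position of each port, and zero elsewhere.

The permutations that contribute to its determinant are the families of disjoint cycles with set of states $Z'$, the unused ports being fixed points. Signs play no role in characteristic two. Hence
$$\sum_\theta \mathsf F(Z',\theta)\,\theta=\det M_{Z'}\prod_{\text{port modules }o}\big(\mathbf 1+z_o\theta(o)\big). \tag{3}$$

To pass from $\mathsf F$ to $\mathsf S$, we need configurations to factor.

**Lemma 6.** *Let $O_1,O_2$ be disjoint sets of modules, with all labels pairwise disjoint, such that $V(O_1)\cap W(O_2)=\emptyset$. Consider the pairs formed by a configuration $(\mathcal C_1,O_1)$ on $Z'\cap V(O_1)$ and a configuration $(\mathcal C_2,O_2)$ on $Z'\setminus V(O_1)$. Taking unions is a bijection from these pairs to the configurations on $Z'$ with module set $O_1\cup O_2$.*

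*Proof.* On a cycle, there is at least one state between two consecutive links. If $o$ and $o'$ are the modules of these links, possibly equal, all such states lie in $W(o)\cap V(o')$. So a module of $O_2$ cannot be followed by one of $O_1$, and all links of a cycle belong to the same side.

If that side is $O_1$, the states of the cycle lie in $V(O_1)$. If it is $O_2$, they lie in $W(O_2)$, and hence outside $V(O_1)$. A cycle without links lies in one SCC of $\mathcal D(\bar A)$, so it is entirely inside or entirely outside the ideal $V(O_1)$. Thus every configuration with module set $O_1\cup O_2$ splits in exactly one way.

Conversely, we must check that $\mathcal C_1$ and $\mathcal C_2$ share no port. The successor on $\mathcal C_1$ of a common input would lie in $V(O_1)\cap W(O_2)$. So would the predecessor on $\mathcal C_2$ of a common output. Both are impossible. □

*Computing $\mathsf R_G$.* Write $\theta_j=(V_j,W_j,\Lambda_j,\gamma_j)$. We claim that
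$$\mathsf F(Z',\theta)=\sum_{\substack{\theta_1\theta_2=\theta\\ V_1\cap(G\cup W_2)=\emptyset}}\mathsf F(Z'\cap V_1,\theta_1)\;\mathsf R_G(Z'\setminus V_1,\theta_2). \tag{4}$$
Given a configuration, let $O_2$ consist of the modules reachable from those whose ideal meets $G$, and let $O_1$ be the rest. Then $V(O_1)$ misses $G\cup W(O_2)$, and Lemma 6 yields a pair counted on the right.

Conversely, in a pair counted on the right, the ideal of every module of $O_2$ meets $G\cup W_2$, whereas that of no module of $O_1$ does. So $O_1$ and $O_2$ are disjoint, and $O_2$ is exactly the reachable part of their union. Lemma 6 now proves (4).

The term with $\theta_1=\mathbf 1$ equals $\mathsf R_G(Z',\theta)$. In every other nonzero term $O_1\ne\emptyset$, so $\gamma_2$ is smaller than the cost of $\theta$. Thus (4) determines $\mathsf R_G$ from $\mathsf F$, in order of increasing cost.

*Computing $\mathsf S$.* Let $\theta=(V,W,\Lambda,\gamma)$ satisfy $*\in\Lambda$ and $Z'\subseteq V$. We claim that
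$$\mathsf F(Z',\theta)=\sum \mathsf F(Z'\cap V_1,\theta_1)\;\mathsf S\big((Z'\setminus V_1)\cap V_2,\theta_2\big)\;\mathsf R_{W_2}\big(Z'\setminus(V_1\cup V_2),\theta_3\big), \tag{5}$$
where the sum is over $\theta_1\theta_2\theta_3=\theta$ with
$$*\in\Lambda_2,\qquad V_1\cap(W_2\cup W_3)=\emptyset,\qquad V_2\cap W_3=\emptyset.$$
Given a configuration, let $O_2$ be the SCC of the marked module under $\to$. Let $O_3$ consist of the other modules reachable from it, and let $O_1$ be the rest. Applying Lemma 6 to $(O_1,O_2\cup O_3)$ and then to $(O_2,O_3)$ yields a triple counted on the right.

Conversely, take a triple counted on the right. The marked module occurs only in $O_2$, because the labels are disjoint. Every other module of $O_2\cup O_3$ has an ideal meeting $W_2\cup W_3$, so it is not in $O_1$. Every unmarked module of $O_2$ has a filter meeting $V_2$, so it is not in $O_3$. The three sets are therefore disjoint, and Lemma 6 assembles them into a configuration. In it, all of $O_3$ is reachable from $O_2$, no edge goes from $O_3$ to $O_2$, and no edge enters $O_1$. So the construction above recovers the triple, which proves (5).

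Since $Z'\subseteq V$, the term with $\theta_1=\theta_3=\mathbf 1$ equals $\mathsf S(Z',\theta)$. Every other nonzero term has $\gamma_2<\gamma$, and its $\mathsf S$ factor again has a marked label and a set of states contained in its ideal. So (5) determines all the required polynomials $\mathsf S$, in order of increasing cost.

*Evaluation.* Substitute independent uniform elements of $\mathbb F$ for the variables. The algebra then has polynomial dimension over $\mathbb F$, so (3) can be evaluated in polynomial time by [14]. The recursions (4) and (5) have polynomially many entries and terms, and involve no division.

All the polynomials are multilinear in polynomially many variables, and polynomially many of them are tested. We use fresh random values for every minimization. By [15] and the union bound, a field whose elements have polynomially many bits makes all tests correct with probability at least $1-2^{-N}$, including the tests in the runs below.

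To recover a design when the optimum is finite, examine the links one at a time, and delete a link whenever a new run shows that the optimal cost is unchanged. Every surviving link belongs to every optimal design of the final instance. So the surviving links and their ends form an optimal design.

*Part (ii).* We use standard rounding. For each value $\tau$ among the finite costs, discard the ports and links that cost more than $\tau$, and the links at discarded ports. If $\tau>0$, replace each remaining cost $c$ by $\lceil \nu c/(\varepsilon\tau)\rceil\le\nu/\varepsilon+1$. Apply part (i) to each resulting instance. Among the outputs that satisfy Theorem 1, return one of least original cost.

Let $\tau$ be the largest cost of a member of an optimal design $\Delta^*$. If the run for this $\tau$ succeeds, its output has original cost at most $c(\Delta^*)+\varepsilon\tau\le(1+\varepsilon)c(\Delta^*)$.

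*Part (iii).* For a structurally cyclic plant, we may choose $\mathcal C^*$ without links. The proof of Lemma 5 then uses only port modules, so Theorem 3 remains true if Step 2 is restricted to them. Moreover, $Z$ is a union of SCCs of $\mathcal D(\bar A)$, and so is spanned by disjoint cycles without links. Step 2 therefore asks only for a cheapest strongly connected set of port modules with disjoint labels that satisfies (2).

An *ear* for a set $O$ is a sequence of modules $o_1\to\dots\to o_k$ such that $W(O)\cap V(o_1)\neq\emptyset$ and $W(o_k)\cap V(O)\ne\emptyset$. Adding an ear preserves strong connectivity. Conversely, every strongly connected set can be grown from its marked module by adding ears of new modules: follow an edge out of the current set, and then a shortest path back to it.

Add the modules one at a time. Between ears, it suffices to remember the triple $(V,W,\Lambda)$ of the modules added so far. Within an ear, we also remember the value of $V$ at the start of the ear and the filter of the last module. These data determine which modules may be appended and whether the ear may end.

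The minimization is thus a shortest path problem with $O(\iota^6)$ nodes, whose edge lengths are the module costs. A path may repeat a module with empty label, but its set of modules is still strongly connected, has the same triple, and costs no more than the path. Storing with each table entry the design constructed in Lemma 3 yields an optimal design at the end. ∎

### Proof of Corollary 1

For bounded width, combine (1) with Theorem 4. A hereditary class of unbounded width contains every finite antichain, so Theorem 2 applies with $\Gamma$ edgeless. ∎

### Proof of Proposition 1

Consider an SCC of the closed-loop digraph of an optimal design that contains $k\geq1$ SCCs of $\mathcal D(\bar A)$. If $k=1$, any one of its links ensures a) for its states. If $k\ge2$, form a digraph on these $k$ components, with an edge for each connection made by a state edge or by a single selected link. This digraph is strongly connected. An in-tree and an out-tree with a common root use at most $2k-2$ links, and these links ensure a) for all $k$ components. So some set of at most $2q-1$ links of the optimal design ensures a).

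Enumerate all sets of at most $2q-1$ links that ensure a). For each, pay for its links and their ends, and reset these costs to zero. As in [1], a cheapest completion satisfying b) is an assignment problem, solvable with $O(N^3)$ operations: open-loop edges are free, every port has a free self-loop, and a link $e=(y,u)$ has weight $c(y)+c(e)+c(u)$. All the resulting designs are feasible, and the cheapest one is optimal. ∎
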